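# Minimax Recovery of Sample Paths From Functional Snippets of Arbitrarily Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional snippets record each subject over a short part of a long time domain. Zhou and Müller (2023) proposed to rebuild forward sample paths from such data by iterating estimated one-step transitions, and obtained a rate of convergence for Gaussian processes and a fixed number of steps. When the snippet width $\delta$ is small, the errors of the roughly $1/\delta$ steps can accumulate and destroy consistency. We show that for scalar processes this accumulation can be avoided and that Gaussianity is not needed. The main tool is a stability inequality: once two recursions are aligned through their marginal distributions, their one-step discrepancies add in quadrature, even when they are biased. For a class of $\beta$-smooth models that contains nonlinear diffusions, the minimax rate for recovering the entire path from $n$ pairs of measurements is $n^{-\beta/(2\beta+2)}$, for all $\delta\le1/2$ and without logarithmic factors. For Gaussian processes, the minimax rate at a given time is $n^{-\beta/(2\beta+1)}$, and an explicit recursion attains it. For bivariate processes no rate that is free of $\delta$ is possible.

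## 1 Introduction

Many longitudinal studies follow each participant for only a small part of the age range of interest. The resulting data are known as functional snippets. Since no subject is seen at two distant times, the long-range dependence of the underlying process $X_t$, $t\in[0,1]$, can be estimated only under a structural assumption.

One line of work extends the covariance from a band around the diagonal (Descary and Panaretos, 2019; Lin and Wang, 2022; Waghmare and Panaretos, 2022). Another relies on the Markov property, which Delaigle and Hall (2016) used to extend curve fragments. Naepels and Panaretos (2026) give rates for the covariance of a Gaussian Markov process when visits are spread over the domain, and Mohammadi et al. (2021) estimate the coefficients of stochastic differential equations (SDEs) from sparsely sampled paths. Yi et al. (2026) obtain minimax rates for deterministic velocity fields from cross-sections.

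The work closest to ours is Zhou and Müller (2023). From $n$ pairs of measurements taken $\delta$ apart, they estimate the conditional mean and variance of the second measurement, and generate paths by iterating the fitted Gaussian transition. Their Theorem 2 compares the generated and true paths when both are driven by the same innovations. For a Gaussian process and a fixed number of steps $K$, the root mean squared error is bounded by the order of the pointwise errors of the two regression estimates, which is $n^{-1/3}$ for local linear smoothing. No lower bound is given. For non-Gaussian processes, their recursion reproduces only two conditional moments.

The restriction to fixed $K$ matters, because short snippets require $K\approx1/\delta$ steps. Let $X_t$ be a Brownian motion with a standard normal initial value, and suppose that only the intercept of the conditional mean is unknown. If it is fitted by least squares, the error after $K$ steps is $K$ times the average observed increment. Its root mean square is $K(\delta/n)^{1/2}\asymp(n\delta)^{-1/2}$, which does not tend to zero when $n\delta$ is bounded.

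We remove this loss by using the cross-sectional distributions, which are estimable however small $\delta$ is. It is classical that the marginals and the diffusion coefficient of a scalar diffusion determine its drift (Banon, 1978; Jiang and Knight, 1997). The separation of marginals from serial dependence also underlies copula models for diffusions (Bibbona et al., 2015; Bu et al., 2020). What is needed here is a quantitative, pathwise version that holds for every step size. Our proof combines the duality of Siegmund (1976) for monotone chains with a time-reversal argument in the spirit of Lyons and Zheng (1988).

We make three contributions. First, we prove a stability inequality whose constant does not depend on $K$. Second, we determine the minimax rate for recovering non-Gaussian paths, with the maximum over time inside the expectation and uniformly in $\delta$. With two derivatives it is $n^{-1/3}$, the rate previously obtained for Gaussian processes and fixed $K$. Third, for Gaussian processes with two derivatives we improve $n^{-1/3}$ to the optimal $n^{-2/5}$, again uniformly in $\delta$.

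Section 2 sets up the model and Section 3 defines the estimators. The results are stated in Section 4 and discussed in Section 5. The Supplementary Material contains the proofs.

## 2 Describing Snippet Dynamics via Conditional Quantiles

### 2.1 Sampling design

Fix $\delta\in(0,1/2]$ and put $K=\lfloor1/\delta\rfloor$ and $t_k=k\delta$. For independent copies $X_{\cdot,i}$ of the process we observe
$$T_i,\qquad Y_{i1}=X_{T_i,i},\qquad Y_{i2}=X_{T_i+\delta,i},\qquad i=1,\dots,n,$$
where $n\ge2$. The $T_i$ are i.i.d. and independent of the processes. Their density on $[0,1-\delta]$ may be unknown and lies between $1/L$ and $L$ for a constant $L\ge2$.

Let $\xi_t=(X_{t+\delta}-X_t)/\sqrt\delta$ be the standardized increment, observed as $\xi_i=(Y_{i2}-Y_{i1})/\sqrt\delta$. Write $F_t$ and $f_t$ for the distribution function and density of $X_t$, and $G_t(a\mid x)=P(\xi_t\le a\mid X_t=x)$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

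### 2.2 The quantile recursion

Define
$$A_t=\Phi^{-1}\circ F_t,\qquad q_t(x,w)=G_t^{-1}\{\Phi(w)\mid x\},\qquad Q_t(x,w)=x+\sqrt\delta\,q_t(x,w).$$
A *model* is a pair $\theta=(F,G)$ that is consistent, in the sense that $Q_t(X,W)\sim F_{t+\delta}$ whenever $X\sim F_t$ and $W\sim N(0,1)$ are independent. A subscript $k$ will stand for the time $t_k$.

Let $W_1,W_2,\dots$ be independent standard normal variables, independent of the data. Given a starting value $x_0$, the target is the path
$$X_0=x_0,\qquad X_{k+1}=Q_k(X_k,W_{k+1}),\qquad k=0,\dots,K-1.\tag{1}$$
For a Markov process, (1) has exactly the law of the process at $t_1,\dots,t_K$ given $X_0=x_0$. For a Gaussian process, $Q_k(x,w)$ is the conditional mean plus $w$ times the conditional standard deviation, so (1) is the target of Zhou and Müller (2023).

We write $X_k^\circ$ for the same recursion started from $X_0^\circ\sim F_0$, independently of the data and the $W_k$. Thus $X_k^\circ\sim F_k$. An *estimator* of the path is any measurable function of the data and $W_1,\dots,W_K$.

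## 3 Estimation

### 3.1 Gaussian processes

Let $\mu(t)$ and $V(t)$ be the mean and variance of $X_t$, and let $\rho(t)>0$ be the correlation of $X_t$ and $X_{t+\delta}$. Put
$$\lambda(t)=\frac{1-\rho(t)^2}{\delta}=\frac{\mathrm{Var}(\xi_t)-\mathrm{Cov}(X_t,\xi_t)^2/V(t)}{V(t+\delta)}.\tag{2}$$
Given estimates $\hat\mu_k\in[-L,L]$, $\hat V_k\in[1/L,L]$ and $\hat\lambda_k\in[0,\min(L^2,1/\delta)]$, set $\hat Z_0=(x_0-\hat\mu_0)/\hat V_0^{1/2}$ and
$$\hat Z_{k+1}=(1-\delta\hat\lambda_k)^{1/2}\hat Z_k+(\delta\hat\lambda_k)^{1/2}W_{k+1},\qquad \hat X_k=\hat\mu_k+\hat V_k^{1/2}\hat Z_k.\tag{3}$$
With the true parameters, (3) is (1). Errors in $\hat\mu_k$ and $\hat V_k$ for $k\ge1$ are never passed on to the next step.

To obtain the estimates, regress $Y_{i1}$, $Y_{i1}^2$, $\xi_i$, $\xi_i^2$ and $Y_{i1}\xi_i$ on $T_i$. For the time $t_K$, regress $Y_{i2}$ and $Y_{i2}^2$ on $T_i+\delta$. Each regression is a least squares fit of a polynomial of degree $\beta-1$ on a subinterval of the design range that contains $t_k$ and has length $n^{-1/(2\beta+1)}/2$. Truncate the fitted moments to $[-L,L]$, substitute them in $V$ and (2), and truncate to the ranges above.

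### 3.2 General processes

We fit a model from the class $\mathcal P_\beta$ of Section 4 by matching counts. The construction is a multiscale minimum distance estimator in the tradition of Yatracos (1985) and Dümbgen and Spokoiny (2001).

For a set $H$ of values of $(T,Y_1,Y_2)$, let $n(H)$ be the number of observations in $H$. Let $n_\vartheta(H)$ be its expectation under the model $\vartheta$, given $T_1,\dots,T_n$, and put
$$d_\vartheta(H)=|n(H)^{1/2}-n_\vartheta(H)^{1/2}|.$$

Let $h=n^{-1/(2\beta+2)}$ and $\ell=8\beta^2$. Fix $k\le K-1$ and $x,a\in\mathbb R$. For each $j\ge0$ with $s=2^jh\le1/2$, cut the square $[t^-,t^-+s]\times[x,x+s]$, where $t^-=\min(t_k,1-\delta-s)$, into $\ell^2$ equal subsquares $\mathcal C$. Let $\mathcal H_j$ consist of the sets
$$\{(T,Y_1)\in\mathcal C\},\qquad\{(T,Y_1)\in\mathcal C,\ \xi\le a\},\qquad\{(T,Y_1)\in\mathcal C,\ \xi>a\}.$$
Let $\mathcal H_*$ consist of the sets $\{T\in I,\,Y_2\le y\}$ and $\{T\in I,\,Y_2>y\}$, where $I$ is an interval and $y\in n^{-1}\mathbb Z\cap[-n,n]$. With empty maxima equal to zero, define
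$$\Delta_k^\vartheta(x,a)=\max_j\max_{H\in\mathcal H_j}\frac{d_\vartheta(H)}{1+j},\qquad \Delta_*^\vartheta=\max_{H\in\mathcal H_*}\frac{d_\vartheta(H)}{(\log n)^{1/2}},$$
$$\Gamma(\vartheta)=e^{\Delta_*^\vartheta}+\int e^{\Delta_0^\vartheta(x_0,a)-|a|}\,da+\delta\sum_{k=1}^{K-1}t_k^{-3/4}\iint e^{\Delta_k^\vartheta(x,a)-|x|-|a|}\,dx\,da.\tag{4}$$

Choose $\hat\theta\in\mathcal P_\beta$ with $\Gamma(\hat\theta)\le\inf_{\mathcal P_\beta}\Gamma+1$, and let $\hat X_k$ be the path (1) under $\hat\theta$. The choice can be made measurably. Indeed, $\Gamma$ is continuous under locally uniform convergence of $(F,f,G)$, so one may take the first suitable member of a countable dense subset.

## 4 Theoretical Results

Fix an integer $\beta\ge1$ and constants $L$ and $M=(M_\eta)_{\eta>0}$. The class $\mathcal P_\beta=\mathcal P_\beta(\delta,x_0,L,M)$ consists of the models that satisfy the following conditions for all values of the arguments.

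**(C1)** $|A_t(0)|\le L$, $\;1/L\le A_t'\le L$, and $|A_{t+\delta}(x)-A_t(x)|\le L\sqrt\delta(1+|x|)$.

**(C2)** $q_t$ is continuously differentiable, $|q_t(x,w)|\le L(1+|x|+|w|)$, and both $\partial_wq_t$ and $\partial_xQ_t$ lie in $[1/L,L]$.

**(C3)** For $W\sim N(0,1)$ we have $|Eq_t(0,W)|\le L\sqrt\delta$ and
$$|E\{q_t(x,W)-q_t(y,W)\}|\le L\sqrt\delta\,|x-y|,\qquad\|q_t(x,W)-q_t(y,W)\|_2\le L|x-y|.$$

**(C4)** $Eg(X_k)\le M_\eta t_k^{-1/2}\|g(X_k^\circ)\|_{1+\eta}$ for all $k\ge1$, $\eta>0$ and Borel $g\ge0$.

**(C5)** Each $u\in\{f,F,1-F,G,1-G\}$ is $\beta$ times continuously differentiable in $(t,x)$. For $1\le|\alpha|\le\beta$ and all $\eta>0$,
$$|\partial^\alpha_{t,x}u|\le M_\eta e^{\eta(x^2+a^2)}u,$$
where $a=0$ for the first three functions.

Conditions (C1) and (C2) make the marginals and increments bi-Lipschitz images of a normal variable. Condition (C3) is the discrete form of the usual Lipschitz condition for SDEs, and (C4) says that the path spreads out from $x_0$ at the diffusive speed. All five conditions hold for nonlinear diffusions, with constants that do not depend on $\delta$.

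**Proposition 1.** *Let $dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t$ and $X_0=g_0(Z)$, where $Z\sim N(0,1)$ is independent of $B$. Suppose that $b$, $\sigma>0$ and the increasing function $g_0$ are smooth, with all derivatives of polynomial growth. Suppose also that $\sigma$, $1/\sigma$, $\sigma_t$, $\sigma_x$, $\sigma_{xx}$, $b_x$, $b\sigma_x$, $g_0'$ and $1/g_0'$ are bounded. Then for every $\beta$ and $x_0$ there are $L$ and $M$ such that the process belongs to $\mathcal P_\beta$ for all $\delta\in(0,1/2]$.*

From now on, $C$ and $c$ are positive constants that depend only on $\beta$, $x_0$, $L$, $M$ and any exponents named in a statement. They never depend on $n$ or $\delta$.

Consider two models $\theta$ and $\tilde\theta$. The increasing map $\tau_k=\tilde F_k^{-1}\circ F_k$ aligns their marginals. The one-step discrepancy that remains after alignment is
$$D_k(x,w)=\tau_{k+1}\{Q_k(x,w)\}-\tilde Q_k\{\tau_k(x),w\},\qquad D_k^\circ=D_k(X_k^\circ,W_{k+1}).$$
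It need not be centered given the past. It is, however, almost centered given the future.

**Lemma 1.** *Let $\theta,\tilde\theta\in\mathcal P_1$ and $2<r<p$. There is a constant $\delta_0>0$ such that, for $\delta\le\delta_0$, there exist functions $N_k$ of $(X_k^\circ,W_{k+1})$ with*
$$E(N_k\mid X_{k+1}^\circ)=0,\qquad\|D_k^\circ-N_k\|_r\le C\sqrt\delta\,\|D_k^\circ\|_p.$$

**Theorem 1.** *Let $\theta,\tilde\theta\in\mathcal P_1$ and $p>2$. Their paths (1), driven by the same innovations, satisfy*
$$\Big\|\max_{k\le K}|\tilde X_k-X_k|\Big\|_2\le C\bigg\{\|\tilde X_1-X_1\|_2+\Big\|\max_{1\le k\le K}|\tau_k(X_k)-X_k|\Big\|_2+\Big(\sum_{k=1}^{K-1}t_k^{-3/4}\|D_k^\circ\|_p^2\Big)^{1/2}\bigg\}.$$

One step has size $\sqrt\delta$. A relative error $\epsilon$ in every step therefore contributes $O(\epsilon)$ to this bound, whereas the triangle inequality would give $\epsilon/\sqrt\delta$. This leads to the main result.

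**Theorem 2.** *Let $n\ge2$ and $\delta\in(0,1/2]$.*

*(i) The estimator of subsection 3.2 satisfies*
$$\sup_{\theta\in\mathcal P_\beta}\Big\{E\max_{k\le K}|\hat X_k-X_k|^2\Big\}^{1/2}\le Cn^{-\beta/(2\beta+2)}.$$

*(ii) If $L$ and the $M_\eta$ exceed thresholds that depend only on $\beta$, $x_0$ and $\eta$, then every estimator $\check X$ satisfies*
$$\sup_{\theta\in\mathcal P_\beta}\{E|\check X-X_K|^2\}^{1/2}\ge cn^{-\beta/(2\beta+2)}.$$

Given the data, the common innovations couple the two paths. Part (i) thus also controls their joint laws.

**Corollary 1.** *Let $d_W$ be the 2-Wasserstein distance on $\mathbb R^K$ with the maximum norm. For $\theta\in\mathcal P_\beta$,*
$$E\,d_W^2\{\mathcal L(\hat X_1,\dots,\hat X_K\mid\text{data}),\ \mathcal L(X_1,\dots,X_K)\}\le Cn^{-\beta/(\beta+1)}.$$

Gaussian processes admit a faster rate. Let $\mathcal G_\beta$ be the class of models with Gaussian pairs $(X_t,X_{t+\delta})$ that satisfy two conditions.

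**(G1)** The functions $EX_t$, $EX_t^2$, $E\xi_t$, $E\xi_t^2$ and $E(X_t\xi_t)$, and their derivatives up to order $\beta$, are bounded by $L$.

**(G2)** The functions $V$, $\rho$ and $\lambda$ are at least $1/L$.

The explicit solution of $dX_t=\{a_1(t)X_t+a_0(t)\}\,dt+\sigma(t)\,dB_t$ shows that these conditions hold uniformly in $\delta$ if the coefficients are $C^\beta$, $\sigma>0$, and $X_0$ is Gaussian with positive variance.

**Theorem 3.** *Let $n\ge2$ and $\delta\in(0,1/2]$.*

*(i) Let $\theta\in\mathcal G_\beta$. If all of $\hat\mu_k$, $\hat V_k$ and $\hat\lambda_k$ have root mean squared error at most $a_n$, then the recursion (3) satisfies*
$$\max_k\{E|\hat X_k-X_k|^2\}^{1/2}\le Ca_n.$$

*(ii) The estimates of subsection 3.1 achieve $a_n=Cn^{-\beta/(2\beta+1)}$.*

*(iii) If $L$ exceeds a threshold that depends only on $\beta$, then every estimator $\check X$ satisfies*
$$\sup_{\theta\in\mathcal G_\beta}\{E|\check X-X_K|^2\}^{1/2}\ge cn^{-\beta/(2\beta+1)}.$$

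Part (i) has the same form as Theorem 2 of Zhou and Müller (2023), with a constant that is free of $K$. Those authors also allow $V(0)=0$. For fixed $\delta$ this case is covered by setting $\hat Z_1=W_1$, since the proofs of (i) and (ii) then use (G2) only at the positive grid times.

## 5 Discussion

For scalar processes, the width of the snippets has no effect on the rate at which paths can be recovered. This fails in two dimensions, because marginals do not reveal rotation, as is known for cross-sectional data (Weinreb et al., 2018).

To see this, let $O(\phi)$ be the rotation by the angle $\phi$. Consider the bivariate Ornstein–Uhlenbeck process with $N(0,I_2)$ marginals and steps
$$X_{k+1}=e^{-\delta/2}O(\phi\delta)X_k+(1-e^{-\delta})^{1/2}W_{k+1}.$$
The Kullback–Leibler divergence between $n$ snippets under $\phi$ and under $0$ is at most $n\delta\phi^2$. For $0\le\phi\le1$, the two means of $X_K$ differ by at least $c\phi|x_0|$. The two-point method gives a minimax error of at least $c|x_0|\min\{1,(n\delta)^{-1/2}\}$.

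Our results have several limitations. We assume exact measurements, a common gap $\delta$ and known smoothness. The bounds that are uniform in $\delta$ require a nondegenerate population at time zero. Unlike (3), the estimator of subsection 3.2 is a theoretical construction, for which we claim no efficient algorithm. Finally, the least favorable models in Theorem 2(ii) are Markov chains that need not arise from diffusions, so we do not claim that the rate is optimal within the subclass of Proposition 1.

---

# SUPPLEMENTARY MATERIAL

Throughout, $R=1+|x|+|w|$, or $R=1+|x|$ when no $w$ is present. The symbol $\omega$ denotes a nondecreasing function of $R$, which may change from line to line, such that $1\le\omega\le C_\eta e^{\eta R^2}$ for every $\eta>0$. Such functions are closed under products and under replacing $R$ by $CR$. We repeatedly use the fact that, among all couplings of two laws on the line, the monotone one minimizes the $L^p$ distance for every $p\ge1$.

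## S.1 Diffusion Examples

This section proves Proposition 1. Constants here depend on $b$, $\sigma$, $g_0$, $\beta$ and $x_0$.

Let $\Psi(t,x)=\int_0^xdu/\sigma(t,u)$, and let $\Lambda(t,\cdot)$ be its inverse. By Itô's formula, $\bar X_t=\Psi(t,X_t)$ solves $d\bar X_t=\bar b(t,\bar X_t)\,dt+dB_t$. The derivative
$$\bar b_y=b_x-(\sigma_t+b\sigma_x)/\sigma-\sigma\sigma_{xx}/2$$
is bounded. Also $c\le\Lambda_y\le C$ and $|\Lambda_t|\le C(1+|y|)$, and all derivatives of $\bar b$ and $\Lambda$ grow at most polynomially.

**A quantile bound.** Let $U$ be a functional of a Gaussian element that is $c_2$-Lipschitz along Cameron–Martin directions. Suppose that $U$ increases at rate at least $c_1>0$ along one unit direction $e$. Then
$$\text{the difference quotients of }F_U^{-1}\circ\Phi\text{ lie in }[c_1,c_2].\tag{S1}$$
Indeed, let $z=\Phi^{-1}\{F_U(y)\}$ and $s>0$. The Gaussian isoperimetric inequality (Borell, 1975) gives $F_U(y+c_2s)\ge\Phi(z+s)$. The inclusion $\{U\le y+c_1s\}\subset\{U\le y\}+se$ and the Neyman–Pearson lemma give $F_U(y+c_1s)\le\Phi(z+s)$.

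**Conditions (C2) and (C3).** Write $B_{t+\delta s}-B_t=\sqrt\delta(sN+\mathsf b_s)$, where $N\sim N(0,1)$ and $\mathsf b$ is an independent Brownian bridge. Given $X_t=x$, put $y=\Psi(t,x)$. Then $\bar X_{t+\delta s}=y+\sqrt\delta U_s$, where
$$U_s=\sqrt\delta\int_0^s\bar b(t+\delta r,\,y+\sqrt\delta U_r)\,dr+sN+\mathsf b_s,$$
and
$$\xi_t=\frac{\Lambda(t+\delta,y+\sqrt\delta U_1)-\Lambda(t,y)}{\sqrt\delta}=\int_0^1(\sqrt\delta\Lambda_t+U_1\Lambda_y)(t+r\delta,\,y+r\sqrt\delta U_1)\,dr.\tag{S2}$$
By Gronwall's inequality, $\xi_t$ is $C$-Lipschitz in $(N,\mathsf b)$, with $c\le\partial_N\xi_t\le C$ and $E|\xi_t|\le C(1+|x|)$. Now (S1) gives the bounds on $q_t$ and $\partial_wq_t$. Differentiability of $q_t$ follows from the formula for $G$ below.

The flow $x\mapsto X_{t+\delta}$ has derivative $\sigma(t+\delta,X_{t+\delta})\exp(\int\bar b_y)/\sigma(t,x)\in[c,C]$. The same bounds then hold for its quantiles $Q_t(x,w)$.

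Since $b$ and $\sigma$ are Lipschitz, the standard moment estimates give (C3) for increments driven by a common Brownian motion. Passing to the monotone coupling preserves means and does not increase the $L^2$ distance.

**Condition (C1).** The variable $X_t$ has bounded second moment, is Lipschitz in $(Z,B)$, and increases in $Z$ at rate at least $c$. So (S1) gives the first two bounds.

By (C2), $A_t(X_{t+\delta})$ has the law of a variable lying between $Z\pm\kappa(1+|Z|+|W|)$, where $Z,W$ are independent standard normals and $\kappa=C\sqrt\delta$. Suppose $\kappa\le1/4$. These two envelopes have mean $O(\kappa)$, and (S1) applies to them with $c_1=1-\kappa$ and $c_2=1+2\kappa$. Hence
$$|A_t\circ A_{t+\delta}^{-1}(z)-z|\le C\kappa(1+|z|),$$
which is the third bound. For $\kappa>1/4$ it follows from the first two.

**Condition (C4).** We use the coupling by change of measure of Arnaudon et al. (2006). Let $y_0=\Psi(0,x_0)$, and start $\bar X$ at $y$ with $|y-y_0|\le\sqrt t$. The process $\bar X_s+(y_0-y)(1-s/t)$ starts at $y_0$ and equals $\bar X_t$ at time $t$. It solves the same SDE with an additional drift bounded by $Ct^{-1/2}$. Girsanov's theorem and Hölder's inequality give
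$$\{E_{y_0}g(\bar X_t)\}^{1+\eta}\le C_\eta E_yg(\bar X_t)^{1+\eta}.$$
Integrate over these $y$ against the density of $\Psi\{0,g_0(Z)\}$, which is bounded below there. This gives (C4).

**Condition (C5).** Differentiate (S2) and the equation for $U$, and apply Gronwall's inequality. Every derivative of $\xi_t$ in $(t,x,N)$ is then bounded by a polynomial in $|x|+|N|+\|\mathsf b\|_\infty$, uniformly in $\delta$.

Let $\nu(t,x,a,\mathsf b)$ be the value of $N$ at which $\xi_t=a$. Since $\partial_N\xi_t\ge c$, the function $\nu$ and its derivatives are polynomially bounded in $|x|+|a|+\|\mathsf b\|_\infty$. We have
$$G_t(a\mid x)=E\Phi(\nu),\qquad\varphi(\nu)\le C(1+|\nu|)\Phi(-|\nu|).$$
By Hölder's inequality, for $|\alpha|\ge1$ and every $\eta\in(0,1)$, $|\partial^\alpha G|$ is at most a polynomial in $|x|+|a|$ times $\min(G,1-G)^{1-\eta}$. By (C2), $\min(G,1-G)\ge e^{-C(1+x^2+a^2)}$. This proves (C5) for $G$ and $1-G$.

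The same argument with $(Z,B)$ in place of $(N,\mathsf b)$ gives $|\partial_x^jF|\le\omega\min(F,1-F)$ for every $j\ge1$. The forward equation $\partial_tF=-b\,\partial_xF+\frac12\partial_x(\sigma^2\partial_xF)$ extends this bound to mixed derivatives. Finally, $\min(F,1-F)\le Cf$ by (C1). ∎

## S.2 Auxiliary Results

Let $\theta\in\mathcal P_1$. By (C1), $f_t=\varphi(A_t)A_t'$ and $1+|A_t(x)|\asymp1+|x|$, and $L^{-2}\le\tau_k'\le L^2$. We have $\partial_xq=-\partial_xG/\partial_aG$ and $\partial_aG\ge\varphi(w)/L$ at $a=q(x,w)$. Hence (C5) and the bound $\Phi(-|w|)\le C\varphi(w)$ give
$$|\partial_xq_t|+|\partial_tA_t|+|\partial_t\log f_t|+|\partial_x\log f_t|\le\omega.\tag{S3}$$
By (C2), (C3) and the inequalities of Burkholder and Gronwall, for every $r\ge2$,
$$\Big\|\max_k|X_k|\Big\|_2\le C,\qquad\|X_k^\circ-X_l^\circ\|_r\le C_r|t_k-t_l|^{1/2}.\tag{S4}$$

Split $\{1,\dots,K-1\}$ into the blocks $I_j=\{k:2^j\le k<2^{j+1},\ k\le K-1\}$.

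**Lemma S1.** *Let $r>2$. For Borel functions $u_k(x,w)$, put*
$$S_j^\circ=\max_{l\in I_j}\Big|\sum_{k\in I_j,\,k\le l}u_k(X_k^\circ,W_{k+1})\Big|.$$
*Then*
$$\Big\|\max_{l<K}\Big|\sum_{k=1}^lu_k(X_k,W_{k+1})\Big|\Big\|_2\le C\sum_jt_{2^j}^{-1/4}\|S_j^\circ\|_r.$$

*Proof.* Define $S_j$ in the same way from $X_k$. It is a function of $X_{2^j}$ and later innovations. Apply (C4) to $g(x)=E(S_j^2\mid X_{2^j}=x)$ with $1+\eta=r/2$. By Jensen's inequality, $ES_j^2\le Ct_{2^j}^{-1/2}\|S_j^\circ\|_r^2$. Take square roots and sum over $j$. ∎

**Lemma S2.** *If $0<\gamma<1/4$, then $\|\max_{1\le k\le K}\exp\{\gamma A_k(X_k)^2\}\|_2\le C$.*

*Proof.* The variables $Z_k=A_k(X_k^\circ)$ are standard normal. By (S3) and (S4), their increments are $O(|t_k-t_l|^{1/2})$ in every $L^r$. Fix $r\in(2,1/(2\gamma))$ and let $U_k=\exp(\gamma Z_k^2)$. Hölder's inequality gives $\|U_k-U_l\|_r\le C|t_k-t_l|^{1/2}$.

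For the increments $u_k=U_{k+1}-U_k$, dyadic chaining gives
$$\|S_j^\circ\|_r\le C\sum_{i\le j}2^{(j-i)/r}(2^i\delta)^{1/2}\le Ct_{2^j}^{1/2}.$$
By Lemma S1, it remains to bound the term $k=1$. If $\delta$ is below a small constant, use $|A_1(X_1)|\le C+C\sqrt\delta|W_1|$. Otherwise use (C4). ∎

For positive $u,\tilde u$ put
$$\mathrm{rel}(u,\tilde u)=\frac{|u-\tilde u|}{u+\tilde u}=\tanh\frac{|\log(u/\tilde u)|}{2}.$$
The second form shows that rel of two quotients is at most rel of the numerators plus rel of the denominators. Since $(\log\Phi)'\ge c$ on $(-\infty,1]$, it also shows that
$$\min(1,|z-\tilde z|)\le C\,\mathrm{rel}\{\Phi(z),\Phi(\tilde z)\}\qquad(z\le0).\tag{S5}$$
The same holds for upper tails when $z>0$.

**Lemma S3.** *Let $y$ belong to a cube of side $s$ in $\mathbb R^d$, $d\le2$, which is cut into $\ell^d$ equal subcubes $\mathcal C$. Let $u,\tilde u>0$ satisfy $|\partial^\alpha u|\le\Omega u$ and $|\partial^\alpha\tilde u|\le\Omega\tilde u$ on the cube for $1\le|\alpha|\le\beta$, where $\Omega\ge1$. Suppose that a finite measure $\nu$ satisfies, for every $\mathcal C$,*
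$$\nu(\mathcal C)\ge cns^d,\qquad\Big|\Big(\int_{\mathcal C}u\,d\nu\Big)^{1/2}-\Big(\int_{\mathcal C}\tilde u\,d\nu\Big)^{1/2}\Big|\le\Delta.$$
*Then $\mathrm{rel}\{u(y),\tilde u(y)\}\le C[(\Omega s)^\beta+\Delta\{ns^du(y)\}^{-1/2}]$.*

*Proof.* We may assume $\Omega s\le1$. With $U=u(y)+\tilde u(y)$, we then have $u+\tilde u\le e^2U$ on the cube. The Taylor polynomial $\pi$ of $u-\tilde u$ at $y$, of degree $\beta-1$, has error at most $C\Omega s^\beta U$.

By Markov's inequality for polynomials, the partial derivatives of $\pi$ are bounded by $2\beta^2\sup|\pi|/s$. Since $\ell=8\beta^2$, there is a subcube $\mathcal C$ on which $\pi$ has constant sign and $|\pi|\ge\frac12\sup|\pi|$. Therefore
$$|u(y)-\tilde u(y)|\le\frac2{\nu(\mathcal C)}\Big|\int_{\mathcal C}\pi\,d\nu\Big|\le C\Delta\{U/\nu(\mathcal C)\}^{1/2}+C\Omega s^\beta U.$$
Divide by $U$. ∎

Let $\mathcal E$ be the event that every interval $I\subset[0,1-\delta]$ with $|I|\ge n^{-1/2}$ contains between $n|I|/(4L)$ and $3Ln|I|$ of the $T_i$. Chernoff's bound, applied to the cells of a partition with lengths between $n^{-1/2}/8$ and $n^{-1/2}/4$, gives $P(\mathcal E^c)\le C/n$.

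## S.3 Proofs

### S.3.1 Proof of Lemma 1

Let $Q_k^{-1}(\cdot,w)$ be the inverse of the increasing bijection $Q_k(\cdot,w)$. Consistency of the model gives the duality relation
$$F_{k+1}(y)=E\,F_k\{Q_k^{-1}(y,W)\},$$
and likewise for $\tilde\theta$. Since $\tilde F_{k+1}\circ\tau_{k+1}=F_{k+1}$, the function
$$g(y,w)=\tilde F_k[\tilde Q_k^{-1}\{\tau_{k+1}(y),w\}]-F_k\{Q_k^{-1}(y,w)\}$$
satisfies $Eg(y,W)=0$ for every $y$.

Write $x=X_k^\circ$, $w=W_{k+1}$, $y=Q_k(x,w)$, $x'=\tau_k(x)$ and $y'=\tau_{k+1}(y)$. The joint density of $(y,w)$ is $f_k(x)\varphi(w)/\partial_xQ_k(x,w)$. Hence
$$N_k=g(y,w)\,\frac{\partial_xQ_k(x,w)\,f_{k+1}(y)}{f_k(x)\,\tilde f_{k+1}(y')}$$
has conditional mean zero given $y$. Its integrability follows from the bounds below.

Put $x^*=\tilde Q_k^{-1}(y',w)$. Then
$$g(y,w)=\tilde F_k(x^*)-\tilde F_k(x'),\qquad D_k^\circ=\tilde Q_k(x^*,w)-\tilde Q_k(x',w).$$
By Cauchy's mean value theorem, $N_k=\Theta D_k^\circ$, where for some $u$ between $x'$ and $x^*$,
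$$\Theta=\frac{\partial_xQ_k(x,w)}{\partial_x\tilde Q_k(u,w)}\cdot\frac{f_{k+1}(y)}{f_k(x)}\cdot\frac{\tilde f_k(u)}{\tilde f_{k+1}(y')}.$$

By (C1) and (C2), both $|y-x|$ and $|A_{k+1}(y)-A_k(x)|$ are at most $C\sqrt\delta R$. Since $\tilde A_{k+1}(y')=A_{k+1}(y)$ and $\tilde A_k(x')=A_k(x)$, condition (C1) for $\tilde\theta$ gives $|y'-x'|\le C\sqrt\delta R$. Consequently $|D_k^\circ|\le C\sqrt\delta R$. As $|x^*-x'|\le L|D_k^\circ|$, we also get $|u-y'|\le C\sqrt\delta R$.

The formula $f=\varphi(A)A'$ now gives $\Theta\le C\exp(C\sqrt\delta R^2)$. Moreover, (S3) and $\partial_xQ=1+\sqrt\delta\,\partial_xq\ge1/L$ give $|\log\Theta|\le\sqrt\delta\,\omega$. Thus
$$|\Theta-1|\le|\log\Theta|\max(1,\Theta)\le\sqrt\delta\,\omega\exp(C\sqrt\delta R^2).$$
The variable $R$ has Gaussian tails, uniformly in $k$. For $\delta\le\delta_0$, the right side therefore has $L^{rp/(p-r)}$ norm at most $C\sqrt\delta$. Hölder's inequality completes the proof. ∎

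### S.3.2 Proof of Theorem 1

Let $e_k=\tau_k(X_k)-\tilde X_k$. Then
$$e_{k+1}=e_k+D_k(X_k,W_{k+1})+\sqrt\delta\,[\tilde q_k\{\tau_k(X_k),W_{k+1}\}-\tilde q_k(\tilde X_k,W_{k+1})].$$
By (C3), given the past, the last term has mean at most $L\delta|e_k|$ in absolute value and variance at most $L^2\delta e_k^2$. The inequalities of Doob and Gronwall yield
$$\Big\|\max_{1\le k\le K}|e_k|\Big\|_2\le C\|e_1\|_2+C\Big\|\max_{l<K}\Big|\sum_{k=1}^lD_k(X_k,W_{k+1})\Big|\Big\|_2.\tag{S6}$$

Fix $r\in(2,p)$ and define $S_j^\circ$ from $u_k=D_k$. We claim that
$$\|S_j^\circ\|_r\le C\Big(\sum_{k\in I_j}\|D_k^\circ\|_p^2\Big)^{1/2}.\tag{S7}$$
For $\delta>\delta_0$, the number of terms is bounded and (S7) follows from the triangle inequality.

For $\delta\le\delta_0$, consider the decreasing $\sigma$-fields $\mathcal F_k=\sigma(X_k^\circ,W_{k+1},\dots,W_K)$. The variable $N_k$ is $\mathcal F_k$-measurable, and $E(N_k\mid\mathcal F_{k+1})=E(N_k\mid X_{k+1}^\circ)=0$. So the $N_k$ are reverse martingale differences. Each partial sum is a difference of two tail sums. The inequalities of Doob and Burkholder thus bound the $L^r$ norm of the maximal partial sum by $C(\sum\|N_k\|_r^2)^{1/2}$, and $\|N_k\|_r\le C\|D_k^\circ\|_p$ by Lemma 1. The remainders contribute at most
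$$C\sqrt\delta\sum_{k\in I_j}\|D_k^\circ\|_p\le C\Big(\sum_{k\in I_j}\|D_k^\circ\|_p^2\Big)^{1/2},$$
because $|I_j|\delta\le1$. This proves (S7).

By (S7) and Lemma S1, the last term of (S6) is at most
$$C\sum_jt_{2^j}^{-1/4}\,t_{2^j}^{3/8}\Big(\sum_kt_k^{-3/4}\|D_k^\circ\|_p^2\Big)^{1/2}.$$
The geometric sum over $j$ is bounded. To finish, use $\tilde X_k-X_k=\tau_k(X_k)-X_k-e_k$. ∎

### S.3.3 Proof of Theorem 2(i)

Put $\epsilon=n^{-\beta/(2\beta+2)}$ and $\gamma=\beta/(4\beta+2)<1/4$. By (S4), the loss given the data is always bounded by $C$. We may therefore assume that $n$ exceeds a constant and work on $\mathcal E$. We apply Theorem 1 with $\tilde\theta=\hat\theta$. In Steps 2 and 3 the data are held fixed.

**Step 1: the criterion.** Given the $T_i$, the count $n(H)$ is a sum of independent indicators. Chernoff's bound and the inequality $v\log(v/m)-v+m\ge(\sqrt v-\sqrt m)^2$ give
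$$P\{d_\theta(H)>s\mid T_1,\dots,T_n\}\le2e^{-s^2}.$$
Each $\mathcal H_j$ has $3\ell^2$ members, and $\mathcal H_*$ produces at most $Cn^4$ distinct statistics. Union bounds give $Ee^{\Delta_k^\theta(x,a)}\le C$ and $Ee^{\Delta_*^\theta}\le C$. Since $\delta\sum_kt_k^{-3/4}\le4$, it follows that
$$E\{\Gamma(\theta)+\Gamma(\hat\theta)\}\le2E\Gamma(\theta)+1\le C.\tag{S8}$$

Put $\Delta_k=1+\Delta_k^\theta+\Delta_k^{\hat\theta}$ and $\Delta_*=1+\Delta_*^\theta+\Delta_*^{\hat\theta}$. Let $\bar\Delta_k(x)=\int_0^1\Delta_k(x,a)\,da$.

**Step 2: pointwise bounds.** With $z=A_k(x)$, we show that
$$|q_k(x,w)-\hat q_k(x,w)|\le\epsilon\,\Delta_k\{x,q_k(x,w)\}\,\omega e^{\gamma(z^2+w^2)},\qquad0\le k<K,\tag{S9}$$
$$|\tau_k(x)-x|\le\epsilon\,\Delta_*\,\omega e^{\gamma z^2},\qquad1\le k\le K,\tag{S10}$$
$$|\tau_k'(x)-1|\le\epsilon\{\Delta_*+\bar\Delta_k(x)\}\,\omega e^{\gamma z^2},\qquad1\le k<K.\tag{S11}$$

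*Proof of (S9).* Fix $a=q_k(x,w)$ and suppose $w\le0$. For $w>0$, replace $G$ by $1-G$. Let $v=e^{-(z^2+w^2)/2}$. Both $u=f$ and $u=fG$ satisfy $u\ge v/\omega$ at $(t_k,x)$.

Choose the smallest $j\ge0$ such that $s=2^jh\ge(nv)^{-1/(2\beta+2)}$. Then $j\le CR^2$. If $s\le1/2$, apply Lemma S3 with $d=2$, $\Omega=\omega$, and $\nu$ the product of the counting measure of the $T_i$ and Lebesgue measure. The integrals in that lemma are the expected counts $n_\theta(H)$ and $n_{\hat\theta}(H)$ for $H\in\mathcal H_j$. Their square roots differ by at most $(1+j)\Delta_k(x,a)$. Hence, for both choices of $u$,
$$\mathrm{rel}(u,\hat u)\le\omega\Delta_k(x,a)(nv)^{-\beta/(2\beta+2)}.\tag{S12}$$
If $s>1/2$, (S12) is trivial because $\mathrm{rel}\le1$. Taking quotients gives the same bound for $\mathrm{rel}(G,\hat G)$.

Define $\hat w$ by $\hat q_k(x,\hat w)=a$. By (C2), $|\hat w|\le CR$ and $|q_k(x,w)-\hat q_k(x,w)|\le L|w-\hat w|$. Since $G=\Phi(w)$ and $\hat G=\Phi(\hat w)$, (S5) yields (S9).

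*Proof of (S10).* First let $x\in n^{-1}\mathbb Z\cap[-n,n]$, and put $v=e^{-z^2/2}$. Apply Lemma S3 with $d=1$ at the point $t_{k-1}$, to $u(t)=F_{t+\delta}(x)$ if $z\le0$ and to $1-F_{t+\delta}(x)$ otherwise. Take $s=(nv)^{-1/(2\beta+1)}$, the case $s>1/2$ again being trivial. This gives
$$\mathrm{rel}(u,\hat u)\le\omega\Delta_*(\log n)^{1/2}(nv)^{-\beta/(2\beta+1)}\le\epsilon\Delta_*\omega e^{\gamma z^2}.$$
We have $|\tau_k(x)-x|\le L|A_k(x)-\hat A_k(x)|\le C(1+|x|)$, so (S5) gives (S10) on the grid. The Lipschitz property of $\tau_k$ extends it to $[-n,n]$. For $|x|>n$, it follows from $|\tau_k(x)-x|\le Cx^2/n$.

*Proof of (S11).* For $u=f$, the argument for (S12) works with any $a$ and with $v=e^{-z^2/2}$. Averaging over $a\in[0,1]$ gives $\mathrm{rel}\{f_k(x),\hat f_k(x)\}\le\epsilon\bar\Delta_k(x)\omega e^{\gamma z^2}$. Since $\tau_k'(x)=f_k(x)/\hat f_k\{\tau_k(x)\}\le L^2$, (S3) gives
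$$|\tau_k'(x)-1|\le C\,\mathrm{rel}\{f_k(x),\hat f_k(x)\}+\omega|\tau_k(x)-x|.$$
Together with (S10), this proves (S11).

**Step 3: the one-step discrepancies.** Fix $2<p<p'<1/(2\gamma)$, and define $r$ by $1/p=1/p'+1/r$. For $1\le k<K$ put
$$\Gamma_k=\iint\big(e^{\Delta_k^\theta}+e^{\Delta_k^{\hat\theta}}\big)e^{-|x|-|a|}\,dx\,da\ \ge1.$$
We show that
$$\|D_k^\circ\|_p^2\le C\delta\epsilon^2(\Delta_*^2+\Gamma_k).\tag{S13}$$

Write $x=X_k^\circ$, $w=W_{k+1}$, $a=q_k(x,w)$ and $y=x+\sqrt\delta a$. By (C1) and (C2), the density of $(x,a)$ is at most $Ce^{-|x|-|a|}$. Hence $\|\Delta_k(x,a)\|_r\le C\Gamma_k^{1/2}$. The variables $z$ and $w$ are independent standard normals, so $\|\omega e^{\gamma(z^2+w^2)}\|_{p'}\le C$. By (S9), (S10) and Hölder's inequality,
$$\|q_k(x,w)-\hat q_k(x,w)\|_p\le C\epsilon\Gamma_k^{1/2},\qquad\|\omega\{\tau_k(x)-x\}\|_p+\|\tau_{k+1}(y)-y\|_p\le C\epsilon\Delta_*.\tag{S14}$$

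If $\delta$ exceeds a fixed small constant, (S13) follows from (S14) and
$$|D_k^\circ|\le|\tau_{k+1}(y)-y|+\sqrt\delta\,|q_k(x,w)-\hat q_k(x,w)|+L|\tau_k(x)-x|.$$

For smaller $\delta$, note that $\tau_{k+1}(y)$ and $\hat Q_k\{\tau_k(x),w\}$ both have law $\hat F_{k+1}$, and that the first is an increasing function of $\tau_k(y)$. By optimality of the monotone coupling, the first is at least as close to $\tau_k(y)$ in $L^p$ as the second. Therefore
$$\|D_k^\circ\|_p\le2\,\|\tau_k(y)-\hat Q_k\{\tau_k(x),w\}\|_p.$$
The variable on the right equals
$$\int_x^y(\tau_k'-1)+\sqrt\delta\,\{q_k(x,w)-\hat q_k(x,w)\}+\sqrt\delta\,[\hat q_k(x,w)-\hat q_k\{\tau_k(x),w\}].$$
The last two terms are controlled by (S3) and (S14).

Between $x$ and $y$ we have $A_k^2\le z^2+C\sqrt\delta R^2$. By (S11), the integral is therefore at most
$$\sqrt\delta\,\epsilon\,\{\Delta_*+\mathcal M(x)\}\,\omega\exp(\gamma z^2+C\sqrt\delta R^2)$$
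in absolute value, where $\mathcal M$ is the Hardy–Littlewood maximal function of $\bar\Delta_k(\cdot)e^{-|\cdot|}$. Since $f_k\le C$, the maximal inequality gives $\|\mathcal M(x)\|_r^r\le C\Gamma_k$. For small $\delta$, the factor $\omega\exp(\gamma z^2+C\sqrt\delta R^2)$ is bounded in $L^{p'}$. This proves (S13).

**Step 4: conclusion.** Consider the three terms in Theorem 1.

- For the first, use (S9) at $(k,x)=(0,x_0)$. The density of $q_0(x_0,W)$ is at most $Ce^{-|a|}$, so Hölder's inequality bounds the squared term by $C\epsilon^2\{\Gamma(\theta)+\Gamma(\hat\theta)\}$.
- For the second, (S10) and Lemma S2, applied with an exponent in $(\gamma,1/4)$, give the bound $C\epsilon\Delta_*$.
- For the third, use (S13) and the definition (4).

Altogether, on $\mathcal E$,
$$E\Big(\max_k|\hat X_k-X_k|^2\,\Big|\,\text{data}\Big)\le C\epsilon^2\{\Gamma(\theta)+\Gamma(\hat\theta)\}.$$
Take expectations and use (S8). ∎

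### S.3.4 Proof of Theorem 2(ii)

**The hypotheses.** Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $h\le1/16$. At least $K/3$ grid times lie in $[1/3,1-\delta]$. Let $s_1,\dots,s_J$ be a maximal $2h$-separated subset of them. Then $J\ge c/\max(h,\delta)$, and so
$$\delta\,\#\{k<K:|t_k-s_i|\le h/2\}\ge\max(\delta,h/2)\ge c/J\qquad\text{for each }i.\tag{S15}$$

In this proof take $h=n^{-1/(2\beta+2)}/16$. Put $J'=\lfloor1/(2h)\rfloor\ge8$ and $x_j=(2j-1)h$ for $1\le j\le J'$. For $v\in\{0,1\}^{JJ'}$ and a small constant $\kappa>0$, let
$$g_v(t,x)=\kappa h^\beta\sum_{i,j}v_{ij}\,\psi\Big(\frac{t-s_i}h\Big)\psi\Big(\frac{x-x_j}h\Big).$$
Let $\chi\ne0$ be smooth and supported in $[-1,1]$, with $\int\chi=0$. Put $\rho=(1-\delta)^{1/2}$ and $b_\delta=(1-\rho)/\sqrt\delta\le\sqrt\delta$. Define $F_t=\Phi$ and
$$G_t^v(a\mid x)=\Phi(a+b_\delta x)+\frac{g_v(t,x)\chi'(a)-\sqrt\delta\,\partial_xg_v(t,x)\chi(a)}{(1+\sqrt\delta/h)\,\varphi(x)}.$$

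**Membership in $\mathcal P_\beta$.** For $v=0$ this is the chain $X_{k+1}=\rho X_k+\sqrt\delta W_{k+1}$, which preserves $\Phi$. The perturbation is supported in $t\ge1/4$, $0\le x\le1$, $|a|\le1$. Its derivatives of order $|\alpha|\le\beta$ in $(t,x)$ are $O(\kappa h^{\beta-|\alpha|})$, as are their first derivatives in $a$. So $G^v$ is a distribution function for small $\kappa$.

At $a=(y-x)/\sqrt\delta$, the numerator of the perturbation equals $-\sqrt\delta\,\partial_x[g_v(t,x)\chi\{(y-x)/\sqrt\delta\}]$. This integrates to zero in $x$. Hence the next marginal is again $\Phi$, and the model is consistent.

The perturbation also integrates to zero in $a$, so the conditional mean is unchanged. Thus $\zeta_t^v(x,w)=q_t^v(x,w)+b_\delta x$ satisfies $E\zeta_t^v(x,W)=0$. Implicit differentiation gives
$$|\zeta^v-w|\le C\kappa h^\beta,\qquad|\partial_x\zeta^v|+|\partial_w\zeta^v-1|\le C\kappa.$$
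Conditions (C1)–(C3) and (C5) follow.

Let $k_0$ be the first index with $t_{k_0}\ge1/4$. For $1\le k\le k_0$ we have $X_k\sim N(\rho^kx_0,1-\rho^{2k})$. Its density relative to $\varphi$ is at most $(1-\rho^{2k})^{-1/2}e^{x_0^2/2}\le Ct_k^{-1/2}$. Later steps preserve $\Phi$, so they cannot increase the supremum of this ratio. This gives (C4).

**Separation.** Let $v,v'$ differ in at least $JJ'/8$ places. Put $\Pi_k(x)=E|q_k^v(x,W)-q_k^{v'}(x,W)|^2$, so that $\Pi_k\le C\kappa^2h^{2\beta}$. The conditional densities are bounded above, and are bounded below on the support of the perturbation. Hence
$$\Pi_k(x)\ge c\int|G_k^v-G_k^{v'}|^2\,da.$$
Since $\int\chi\chi'=0$, the two parts of the perturbation are orthogonal in $a$. For $|t_k-s_i|\le h/2$ and $Z\sim N(0,1)$, this gives
$$E\Pi_k(Z)\ge c\kappa^2h^{2\beta+1}\,\frac{1+\delta/h^2}{(1+\sqrt\delta/h)^2}\,\#\{j:v_{ij}\ne v_{ij}'\}.$$
The fraction is at least $1/2$. By (S15), $\delta\sum_kE\Pi_k(Z)\ge c\kappa^2h^{2\beta}$.

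For every $\eta>0$, the density of $X_{k_0}$ is at least $c_\eta\varphi$ on a set of $\Phi$-measure at least $1-\eta$. Since the chain preserves $\Phi$, for $k\ge k_0$ we get
$$E\Pi_k(X_k^v)\ge c_\eta\{E\Pi_k(Z)-\eta\sup\Pi_k\}.$$
Also $\Pi_k=0$ for $k<k_0$. A small fixed $\eta$ therefore gives $\delta\sum_kE\Pi_k(X_k^v)\ge c\kappa^2h^{2\beta}$.

Let $e_k=X_k^v-X_k^{v'}$. Because the $\zeta$'s are centered,
$$Ee_{k+1}^2=\rho^2Ee_k^2+\delta E|\zeta_k^v(X_k^v,W_{k+1})-\zeta_k^{v'}(X_k^{v'},W_{k+1})|^2\ge(1-\delta-C\kappa^2\delta)Ee_k^2+\frac\delta2E\Pi_k(X_k^v).$$
Iterating yields $\|X_K^v-X_K^{v'}\|_2\ge c\kappa h^\beta$.

**Testing.** Bound the Kullback–Leibler divergence by the $\chi^2$ divergence for each snippet. Between the samples under $v$ and under $0$, it is at most
$$Cn\kappa^2h^{2\beta+2}JJ'\le C\kappa^2JJ'.$$
The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides the zero vector and at least $2^{JJ'/8}$ further vectors, with pairwise Hamming distances at least $JJ'/8$.

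Given the data, an estimator of finite risk is an element of the $L^2$ space of $(W_1,\dots,W_K)$. In that space the targets are $c\kappa h^\beta$-separated. For small $\kappa$, the average divergence is below one tenth of the logarithm of the number of alternatives. Theorem 2.5 of Tsybakov (2009) then shows that the error is at least half the separation with probability bounded away from zero, under one of the hypotheses. ∎

### S.3.5 Proof of Theorem 3

**(i)** Let $Z_k=(X_k-\mu_k)/V_k^{1/2}$, so that $\|Z_k\|_2\le C$. Put $\hat\rho_k=(1-\delta\hat\lambda_k)^{1/2}\in[0,1]$. Then
$$\hat Z_{k+1}-Z_{k+1}=\hat\rho_k(\hat Z_k-Z_k)+(\hat\rho_k-\rho_k)Z_k+\sqrt\delta\,(\hat\lambda_k^{1/2}-\lambda_k^{1/2})W_{k+1}.$$
By (G2), $|\hat\rho_k-\rho_k|\le L\delta|\hat\lambda_k-\lambda_k|$ and $|\hat\lambda_k^{1/2}-\lambda_k^{1/2}|\le L^{1/2}|\hat\lambda_k-\lambda_k|$.

Condition on the data and unroll the recursion. Use the triangle inequality for the terms in $Z_l$ and orthogonality for the terms in $W_l$. This gives
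$$E(|\hat Z_k-Z_k|^2\mid\text{data})\le C|\hat Z_0-Z_0|^2+C\delta\sum_{l<k}(\hat\lambda_l-\lambda_l)^2.$$
The right side has expectation at most $Ca_n^2$. The claim follows from
$$\hat X_k-X_k=\hat\mu_k-\mu_k+(\hat V_k^{1/2}-V_k^{1/2})Z_k+\hat V_k^{1/2}(\hat Z_k-Z_k).$$

**(ii)** Let $I$ be a fitting interval, of length $s=n^{-1/(2\beta+1)}/2$. Suppose that $n$ is large and $\mathcal E$ holds. The subcube argument of Lemma S3 gives $\sum_{T_i\in I}\pi(T_i)^2\ge cns\sup_I\pi^2$ for every polynomial $\pi$ of degree less than $\beta$.

The least squares weights therefore have sum of squares at most $C/(ns)$. Since $I$ contains at most $Cns$ points, their absolute sum is at most $C$. They reproduce polynomials of degree less than $\beta$. By (G1) and Gaussianity, each fitted moment has bias $O(s^\beta)$ and variance $O\{(ns)^{-1}\}$.

On the truncated ranges, $V$ and (2) are Lipschitz functions of the moments. Off $\mathcal E$, and for bounded $n$, all estimates are bounded. This proves (ii).

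**(iii)** Take $h=n^{-1/(2\beta+1)}/16$ and the points $s_1,\dots,s_J$ of subsection S.3.4. For $v\in\{0,1\}^J$, let $\mu=0$, $V=1$ and
$$\lambda_v(t)=1+\kappa h^\beta\sum_iv_i\,\psi\{(t-s_i)/h\}.$$
Here $E\xi_t^2=2\lambda_v/(1+\rho_v)$ and $E(X_t\xi_t)=-\sqrt\delta\lambda_v/(1+\rho_v)$, so these models lie in $\mathcal G_\beta$ for small $\kappa$. Given $T=t$, the Kullback–Leibler divergence of one snippet from the model $v=0$ is at most $C\{\lambda_v(t)-1\}^2$. For the whole sample it is at most $C\kappa^2J$.

The coefficient of $W_{k+1}$ in $X_K$ is $\phi_k=(\delta\lambda_kP_k)^{1/2}$, where
$$P_k=\prod_{k<l<K}\rho_l^2=1-\sum_{k<l<K}\phi_l^2\ge c.$$
For two hypotheses, the coefficient vectors have Euclidean norm at most one, so $|P_k-P_k'|\le2\|\phi-\phi'\|$. It follows that
$$\sqrt\delta\,|\lambda_k-\lambda_k'|\le C|\phi_k-\phi_k'|+C\sqrt\delta\,\|\phi-\phi'\|.$$
Squaring and summing over $k$ gives
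$$\delta\sum_k(\lambda_k-\lambda_k')^2\le C\|\phi-\phi'\|^2\le C\|X_K-X_K'\|_2^2.$$

By (S15), the left side is at least $c\kappa^2h^{2\beta}$ when $v$ and $v'$ differ in at least $J/8$ places. If $J\ge8$, conclude as in subsection S.3.4. If $J<8$, the hypotheses $v=(0,\dots,0)$ and $v=(1,\dots,1)$ have bounded divergence and separation $c\kappa h^\beta$, and the two-point bound applies (Tsybakov, 2009, Theorem 2.2). ∎
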